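# Gradient Tracking with Mismatched Stepsizes: Sharp Tolerances Across Agents and Over Time

Claude

*Autonomous unpublished manuscript*

Abstract— **When agents choose their stepsizes automatically, the stepsizes differ across agents and change over time. We determine how much of each kind of mismatch gradient tracking tolerates, uniformly over networks. For smooth, strongly convex objectives with condition number $\kappa$, fixed differences across agents are tolerated up to relative size $\Theta(\kappa^{-1/6})$, and fluctuations in time only up to $\Theta(\kappa^{-1/4})$. Below these levels the method converges linearly to the exact optimum, with a nominal stepsize as large as $1/L$. Above either level it can diverge on scalar quadratics, however small the nominal stepsize is. In particular, one slowly varying stepsize shared by all agents can cause divergence within a range where every constant heterogeneous choice is safe.**

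## I. INTRODUCTION

A network of $m$ agents, in which agent $i$ has access only to $f_i:\mathbb R^n\to\mathbb R$, seeks the solution $x^*$ of

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

Chen and Wang [1] automate stepsize selection for (1). Each agent runs a variant of the rule of [2] inside the gradient-tracking recursion of [3], and the guarantee they state is convergence to a neighborhood of $x^*$. They identify stepsize heterogeneity as the source of divergence, and remark, on numerical evidence, that its variation in time aggravates the problem. This suggests separating the two effects. *How far may stepsizes differ across agents, how far may they move in time, and which is more dangerous?*

Existing results leave these questions open. Let $L$ be the smoothness constant, $\kappa$ the condition number, and $1-\rho$ the spectral gap. With no mismatch and lazy weights, a stepsize of order $1/L$ works on every network [4]. For constant heterogeneous stepsizes, [5] proves linear convergence when the relative spread is $O((1-\rho)/\kappa)$ and the largest stepsize is $O((1-\rho)^2/(\rho L\sqrt{m\kappa}))$. Larger spreads or time variation are allowed for related recursions in [6]–[8], at the price of small stepsizes. For example, the explicit bound in [8] has order $(1-\rho)^2/(L\kappa^2)$. Other methods coordinate the stepsizes [9]–[11], or use a different recursion whose mixing weights depend on them [12]. We know of no network-independent tolerance for the recursion in [1], and of no matching divergence result.

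In this paper, we answer the questions up to absolute constants. The tolerance is $\kappa^{-1/6}$ across agents and $\kappa^{-1/4}$ over time. Theorem 1 proves convergence, improving the spread $(1-\rho)/\kappa$ of [5] and removing the network from the stepsize condition. Theorems 2 and 3 show that both exponents are optimal. Time variation is therefore the more dangerous effect, and it needs no heterogeneity to cause divergence.

The convergence proof uses Zames–Falb multipliers [13], whose use in optimization was developed in [14], and the continuation argument of [15]. The main new step gives each agent its own multiplier, obtained from a frequency-dependent Poisson equation on the graph. One of our examples uses parametric resonance, which has been found in other learning algorithms under nonstationary data [16], [17]. Here the objective and the network are fixed.

*Notation:* Bold letters stack the agents' vectors, and an overbar on an agent variable denotes the network average. On a complex scalar, an overbar denotes conjugation. Matrices in $\mathbb R^{m\times m}$ act blockwise, and $\varphi X$ has blocks $\varphi_iX_i$. Inner products are conjugate-linear in the first argument, and $\mathrm i=\sqrt{-1}$. The norm of a whole sequence is its $\ell_2$ norm. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

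## II. PROBLEM STATEMENT

The agents communicate through a weight matrix $W=\{w_{ij}\}$.

*Assumption 1:* $W$ is symmetric and entrywise nonnegative, and $W\mathbf 1=\mathbf 1$. The eigenvalue $1$ is simple, and all eigenvalues are at least $-1/3$.

The last condition holds whenever $w_{ii}\ge1/3$ for all $i$, as in the experiments of [1]. Some such condition is needed, because eigenvalues near $-1$ destabilize even a common constant stepsize. We assume no lower bound on the spectral gap.

*Definition 1:* Stepsizes $\eta_{i,t}$ have *mismatch $(a,b)$ around $\eta$* if

$$\eta_{i,t}=\eta(\alpha_i+\beta_{i,t}),\qquad |\alpha_i-1|\le a,\qquad|\beta_{i,t}|\le b.\tag{2}$$

Thus $a$ bounds the fixed differences and $b$ bounds the fluctuations. The $\beta_{i,t}$ are otherwise arbitrary and may be chosen adaptively. We seek the pairs $(a,b)$ that guarantee convergence on every network.

## III. GRADIENT TRACKING WITH MISMATCHED STEPSIZES

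Algorithm 1 is the recursion of [1] with the stepsizes left free.

**Algorithm 1** Gradient tracking (agent $i$)

1. Choose $x_{i,0}$ and set $y_{i,0}=\nabla f_i(x_{i,0})$. For $t=0,1,\dots$, repeat steps 2 and 3.
2. $x_{i,t+1}=\sum_j w_{ij}(x_{j,t}-\eta_{j,t}y_{j,t})$.
3. $y_{i,t+1}=\sum_j w_{ij}\big(y_{j,t}+\nabla f_j(x_{j,t+1})-\nabla f_j(x_{j,t})\big)$.

The rule proposed in [1] is

$$\eta_{i,t+1}=\min\Big\{\sqrt2\,\eta_{i,t},\ \frac1{\|y_{i,t+1}\|},\ \frac{\|x_{i,t+1}-x_{i,t}\|}{2\|\nabla f_i(x_{i,t+1})-\nabla f_i(x_{i,t})\|}\Big\}.\tag{3}$$

Our results concern arbitrary stepsize sequences. We return to the three caps in (3) in Section V.

## IV. MAIN RESULTS

*Assumption 2:* Every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$.

Let $0<\eta\le1/L$. Replacing $f_i$ by $\eta f_i$, we may assume $\eta=1$ and $L\le1$. We translate $x^*$ to $0$ and subtract affine terms so that $f_i(0)=0$ and $\nabla f_i(0)=0$. The recursion is unchanged, and the initial state satisfies $\bar y_0=\frac1m\sum_i\nabla f_i(x_{i,0})$. Conversely, every state with this property is a valid initialization of Algorithm 1 after adding linear terms with zero sum to the $f_i$.

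Throughout this section, let

$$\epsilon=\kappa^{-1/4},\qquad \sigma_0=\mu/\epsilon=\epsilon^3L,\qquad \delta=a\epsilon^{-2/3}+b\epsilon^{-1}\le\tfrac14 .$$

We first study square-summable sequences on $\mathbb Z$ that satisfy the recursion with a disturbance $\boldsymbol d=(\boldsymbol d^1,\boldsymbol d^2)$:

$$\boldsymbol x_{t+1}=W(\boldsymbol x_t-\boldsymbol u_t),\qquad \boldsymbol y_{t+1}=W(\boldsymbol y_t+\boldsymbol g_{t+1}-\boldsymbol g_t),\tag{4}$$

$$u_{i,t}=(\alpha_i+\beta_{i,t})y_{i,t}+d^1_{i,t},\qquad g_{i,t}=\nabla f_i(x_{i,t})+d^2_{i,t}.\tag{5}$$

Here $\beta_{i,t}=0$ for $t<0$. Square summability of the actual iterates will be proved in Theorem 1.

For $\omega\in(0,2\pi)$, put $z=e^{\mathrm i\omega}$ and $\sigma=|z-1|$. Let $\int$ denote the average over $\omega$. Write $X=\sum_t\boldsymbol x_tz^{-t}$, and define $Y,U,G$ likewise. Set

$$V=X-U,\quad \Delta=I-W,\quad E(X,Y)=\langle X,\Delta Y\rangle,\quad B_i=\langle X_i,G_i\rangle,\quad B=\sum_iB_i .$$

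We abbreviate $E(X)=E(X,X)=\frac12\sum_{i,j}w_{ij}\|X_i-X_j\|^2$.

*Lemma 1:* Under Assumption 1, (4) implies the following for almost every $\omega$:

$$\begin{gathered}\sigma\|X\|\le\|U\|,\quad\|\Delta X\|\le\|U\|,\quad\|Y\|\le\|G\|,\quad\|\Delta Y\|\le\sigma\|G\|,\\ E(X)\le E(V),\qquad\sigma^2E(V)\le12\|U\|^2,\end{gathered}\tag{6}$$

$$\langle U,Y\rangle=(1-\bar z)B-(1+z)E(V,Y),\tag{7}$$

$$z\langle U,Y\rangle=-(1-\bar z)B+(z-\bar z)\langle X,Y\rangle.\tag{8}$$

Moreover, $P=(1+\bar z)X-\frac{\bar z}{1-z}U$ satisfies $\sigma\|P\|=\|U\|$ and

$$\operatorname{Re}B+(1+\cos\omega)E(V)=\tfrac12\|U\|^2+\operatorname{Re}\langle P,Y-U\rangle.\tag{9}$$

*Proof:* Inner products add over an orthonormal eigenbasis of $W$. We may therefore replace $W$ by a scalar $w\in[-1/3,1]$. Then

$$X=\frac{-wU}{z-w},\qquad V=\frac{-zU}{z-w},\qquad Y=\frac{w(z-1)G}{z-w}.$$

We have $|z-w|^2=(1-w)^2\cos^2\frac\omega2+(1+w)^2\sin^2\frac\omega2$. Hence $|z-w|\ge\sigma(1+w)/2\ge\sigma|w|$ and $|z-w|\ge1-|w|\ge(1-w)|w|$. These bounds give (6).

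Substitution yields

$$\bar P=\frac{z-w}{(\bar z-w)(1-z)}\bar U,\qquad B=\bar PY,\qquad(1-\bar z)B=-\frac{1-w\bar z}{\bar z-w}\bar UY.$$

This gives $\sigma|P|=|U|$, (7) and (8). Finally,

$$\operatorname{Re}\frac z{1-\bar z}=\cos\omega+\tfrac12,\qquad \operatorname{Re}[(1+z)(z-w)]=(1+\cos\omega)(2\cos\omega-1-w).$$

The definition of $P$ then gives $\operatorname{Re}(\bar PU)=\frac12|U|^2-(1+\cos\omega)(1-w)|V|^2$. Together with $B=\bar PY$, this is (9). ■

The next lemma extracts what we need from convexity. Its proof is the Zames–Falb argument [13].

*Lemma 2:* Under Assumption 2, if $\boldsymbol d^2=0$, then for each $i$,

$$\int\sigma\operatorname{Re}B_i\ge\max\Big\{\mu\int\sigma\|X_i\|^2,\ \frac1L\int\sigma\|G_i\|^2\Big\}.\tag{10}$$

If $\theta:(0,\infty)\to\mathbb R$ is smooth and $|(\sigma\partial_\sigma)^l\theta|\le K$ for $0\le l\le3$, then

$$\Big|\int\theta(\sigma)\sin\omega\,\operatorname{Im}B_i\Big|\le CK\int\sigma\operatorname{Re}B_i.\tag{11}$$

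*Proof:* For $k\ge1$, Parseval's identity gives

$$c_k:=\int(1-\cos k\omega)\operatorname{Re}B_i=\tfrac12\sum_t\langle x_{i,t+k}-x_{i,t},\,g_{i,t+k}-g_{i,t}\rangle .$$

Strong monotonicity and cocoercivity of $\nabla f_i$ give (10) with $1-\cos k\omega$ in place of $\sigma$. We obtain (10) by summing according to the Fourier series

$$\sigma=\frac8\pi\sum_{k\ge1}\frac{1-\cos k\omega}{4k^2-1}.$$

This series also shows that $\sum_kc_k/k^2\le C\int\sigma\operatorname{Re}B_i$.

Next, sum the inequality $\langle g_{i,t},x_{i,t}-x_{i,t\pm k}\rangle\ge f_i(x_{i,t})-f_i(x_{i,t\pm k})$ over $t$. The right side sums to zero, so $|\int\sin k\omega\operatorname{Im}B_i|\le c_k$.

It remains to show that the sine coefficients of the odd periodic function $\theta(\sigma)\sin\omega$ are $O(K/k^2)$. On $0<|\omega|\le\pi$, its $l$th derivative is $O(K|\omega|^{1-l})$ for $l\le3$. Split the function with a smooth cutoff at $|\omega|\asymp1/k$. The inner part has $L^1$ norm $O(K/k^2)$. For the outer part, three integrations by parts give $O(Kk^{-3}\int_{1/k}^\infty\omega^{-2}d\omega)=O(K/k^2)$. ■

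We now allow $\boldsymbol d^2\neq0$. Define

$$\mathcal R=L^{-1}\|\boldsymbol d\|(\|\boldsymbol x\|+\|\boldsymbol y\|+\|\boldsymbol d\|),$$

and write $J\lesssim J'$ to mean $J\le C(J'+\mathcal R)$. Let $\mathcal B\ge0$ be the value of $\int\sigma\operatorname{Re}B$ with $\nabla f_i(x_{i,t})$ in place of $g_{i,t}$. Put

$$Q=\mathcal B+\int\sigma E(V),\qquad \mathcal D=\sigma\big(\mu\|X\|^2+L^{-1}\|G\|^2+E(V)\big).$$

Lemma 2, the Cauchy–Schwarz inequality and $L\le1$ give

$$\int\sigma\operatorname{Re}B=\mathcal B+O(\mathcal R),\qquad\int\sigma\|G\|^2\le\mathcal B+O(\mathcal R),\qquad\int\mathcal D\lesssim Q.\tag{12}$$

Likewise, if each $\theta_i$ is as in Lemma 2 with $K=O(1)$, then

$$\Big|\sum_i\int\theta_i(\sigma)\sin\omega\,\operatorname{Im}B_i\Big|\lesssim KQ.\tag{13}$$

The quantity $Q$ measures dissipation. The next lemma bounds the trackers by it and produces the exponent $1/4$.

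*Lemma 3:* Under Assumptions 1 and 2, $\mathcal N=\mathcal D+\epsilon(\|U\|^2+\|Y\|^2)$ satisfies $\int\mathcal N\lesssim Q$.

*Proof:* Let $\xi=\sigma/\sigma_0$ and $\chi=\xi/(1+\xi)$. By (6), $E(Y)\le\sigma\|Y\|\|G\|$. The definitions of $\mathcal D$ and $\sigma_0$ therefore give

$$\sigma\|X\|\le\xi^{1/2}(\mathcal D/\epsilon)^{1/2},\qquad\sqrt{E(V)E(Y)}\le\xi^{-1/4}(\mathcal D/\epsilon)^{3/4}\|Y\|^{1/2}.\tag{14}$$

Add $\chi$ times (7) to $1-\chi$ times (8), and take real parts. We have

$$\operatorname{Re}[(1-\bar z)B]=\tfrac{\sigma^2}2\operatorname{Re}B-\sin\omega\operatorname{Im}B.$$

By (6), both $\sigma^2|B|$ and $\sigma\|U\|\|Y\|$ are at most $\sigma\|U\|\|G\|\le\sqrt{2\mathcal D}\,\|U\|$. Since $\chi\xi^{-1/4}\le1$ and $(1-\chi)\xi^{1/2}\le1$, we obtain

$$\operatorname{Re}\langle U,Y\rangle\le(1-2\chi)\sin\omega\operatorname{Im}B+2(\mathcal D/\epsilon)^{3/4}\|Y\|^{1/2}+3(\mathcal D/\epsilon)^{1/2}(\|U\|+\|Y\|).$$

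Integrate this inequality. By (5), the left side becomes at least $\frac12\|\boldsymbol y\|^2-\mathcal R$, and $\|\boldsymbol u\|^2\lesssim\|\boldsymbol y\|^2$. Since $\sigma\partial_\sigma\chi=\chi(1-\chi)$, (13) applies to the first term on the right. Young's inequality on the other terms gives $\|\boldsymbol y\|^2\lesssim Q+\epsilon^{-1}\int\mathcal D$. Multiply by $\epsilon$ and use (12). ■

Let $A=\operatorname{diag}(\alpha_i)$, $S=U-AY$ and $\mathcal S=\|S\|(\|U\|+\|Y\|)$. The vector $S$ is the transform of $\beta_{i,t}y_{i,t}+d^1_{i,t}$. Lemma 3 and (6) thus give

$$\int\mathcal S\lesssim b\epsilon^{-1}Q\le\delta Q,\qquad\sigma\|U\|^2\le(1+a)^2\sigma\|G\|^2+3\mathcal S.\tag{15}$$

This controls the fluctuations. For the fixed differences, nonnegativity of the weights yields a stronger estimate.

*Lemma 4:* Under Assumptions 1 and 2, $\big|\int\sigma\operatorname{Re}\langle X,(I-A)Y\rangle\big|\lesssim\delta Q$.

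*Proof:* For each $\sigma>0$, define $\varphi\in\mathbb R^m$ by

$$(A+\tau\Delta)\varphi=(I-A)\mathbf 1,\qquad\tau=\frac{\epsilon^{1/3}}{\sigma+\sigma_0}.$$

For any real vector $v$, at an index maximizing $|v_i|$ we have $v_i(\Delta v)_i\ge0$. Hence $M=(A+\tau\Delta)^{-1}$ has norm at most $2$ on $\ell_\infty$, and

$$\|\varphi\|_\infty\le2a,\qquad\tau\|\Delta\varphi\|_\infty\le4a.\tag{16}$$

Also, $\sigma\partial_\sigma M=\chi(M-MAM)$. It follows that $\|(\sigma\partial_\sigma)^l\varphi\|_\infty\le Ca$ for $l\le3$.

With $p_i=\operatorname{Re}\langle X_i,Y_i\rangle$ and $\sigma\tau=\epsilon^{1/3}\chi$, we decompose

$$\sigma\operatorname{Re}\langle X,(I-A)Y\rangle=\sigma\varphi^\top Ap+\epsilon^{1/3}\chi\,\varphi^\top\Delta p.\tag{17}$$

Consider the first term. By (4), $U=(1-z)X-\Delta V$. Therefore

$$\varphi^\top Ap=\operatorname{Re}\langle\varphi X,U-S\rangle=\tfrac{\sigma^2}2\langle\varphi X,X\rangle-\operatorname{Re}E(\varphi X,V)-\operatorname{Re}\langle\varphi X,S\rangle.$$

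Expanding squares gives the standard ground-state identity

$$E(\varphi X)=\sum_i\varphi_i(\Delta\varphi)_i\|X_i\|^2+\tfrac12\sum_{i,j}w_{ij}\varphi_i\varphi_j\|X_i-X_j\|^2.$$

By (6), $\sigma\tau^{-1}\|X\|^2=\epsilon^{-1/3}(\sigma^2+\sigma\mu/\epsilon)\|X\|^2\le\epsilon^{-4/3}\mathcal N$. So (16) implies $\sigma E(\varphi X)\le12a^2\epsilon^{-4/3}\mathcal N$. We apply Cauchy–Schwarz to $E(\varphi X,V)$, and (6) and (15) to the other two terms. This yields

$$\sigma|\varphi^\top Ap|\le C(a\epsilon^{-2/3}\mathcal N+\mathcal S).\tag{18}$$

For the second term of (17), use the product rule

$$(\Delta p)_i=\operatorname{Re}\Big[\langle(\Delta X)_i,Y_i\rangle+\langle X_i,(\Delta Y)_i\rangle-\sum_jw_{ij}\langle X_i-X_j,Y_i-Y_j\rangle\Big].$$

By (4), $\Delta Y=(z-1)(WG-Y)$. Moreover,

$$\langle\varphi X,WG\rangle=\sum_j(W\varphi)_jB_j+\sum_{i,j}w_{ij}\varphi_i\langle X_i-X_j,G_j\rangle,$$

and $\operatorname{Re}[(z-1)B_j]=-\frac{\sigma^2}2\operatorname{Re}B_j-\sin\omega\operatorname{Im}B_j$. Cauchy–Schwarz, (6), (14) and (16) now give

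$$\begin{aligned}&\Big|\varphi^\top\Delta p+\sin\omega\sum_j(W\varphi)_j\operatorname{Im}B_j\Big|\\&\quad\le Ca\Big(\|U\|\|Y\|+\sigma\|U\|\|G\|+\sigma\sqrt{E(V)}\,\|G\|+\sqrt{E(V)E(Y)}\Big)\\&\quad\le Ca(1+\xi^{-1/4})\,\mathcal N/\epsilon .\end{aligned}$$

After multiplication by $\epsilon^{1/3}\chi$, the last bound is at most $Ca\epsilon^{-2/3}\mathcal N$. The sum involving $\operatorname{Im}B_j$ is covered by (13), with the agent-dependent multipliers $\theta_j=\epsilon^{1/3}\chi(W\varphi)_j$ and $K=Ca\epsilon^{1/3}$. Integrating (17) and using (18), (15) and Lemma 3 completes the proof. ■

*Theorem 1:* There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, and let the stepsizes have mismatch $(a,b)$ around some $\eta\in(0,1/L]$, where

$$a\le c\,\kappa^{-1/6},\qquad b\le c\,\kappa^{-1/4}.$$

Then, from every initial point, Algorithm 1 satisfies $x_{i,t}\to x^*$ and $y_{i,t}\to0$ at a linear rate that depends only on $W,\mu,L,\eta$.

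*Proof:* Note that $\delta\le2c$. Below, $C_*$ and $\Gamma$ depend only on $W$ and the normalized $\mu,L$.

(i) *A bound for square-summable solutions.* In (9), write $Y-U=(I-A)Y-S$. We have $\sigma|\langle P,S\rangle|\le\mathcal S$ and

$$\langle P,(I-A)Y\rangle=(1+z)\langle X,(I-A)Y\rangle-\frac z{1-\bar z}\langle AY+S,(I-A)Y\rangle.$$

The number $\langle AY,(I-A)Y\rangle$ is real, while $z/(1-\bar z)$ has modulus $1/\sigma$ and real part $\cos\omega+\frac12$. With (6), this gives

$$\sigma\operatorname{Re}\langle P,Y-U\rangle\le2\sigma\operatorname{Re}\langle X,(I-A)Y\rangle+C(a\sigma\|G\|^2+\mathcal S).$$

By Lemma 4, (12) and (15), the integral of the right side is $\lesssim\delta Q$. Since $a\le\frac14$, (12) and (15) also give

$$\tfrac12\int\sigma\|U\|^2\le\tfrac45\mathcal B+C(\delta Q+\mathcal R).\tag{19}$$

Multiplying (9) by $\sigma$ and integrating, we obtain

$$\tfrac15\mathcal B+\int\sigma(1+\cos\omega)E(V)\lesssim\delta Q.$$

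By (6), $2E(V)\le(1+\cos\omega)E(V)+6\|U\|^2$. Using (19) again, we conclude that $Q\le C(\delta Q+\mathcal R)$. For small enough $c$ this gives $Q\le C\mathcal R$, and Lemma 3 gives $\epsilon\|\boldsymbol y\|^2\le C\mathcal R$.

The bound $\|\Delta\boldsymbol x\|\le\|\boldsymbol u\|$ controls the consensus error. By (4), $\bar y_t-\bar g_t$ is constant, and hence zero. Strong convexity then yields

$$\mu\|\bar x_t\|\le\|\nabla f(\bar x_t)\|\le\|\bar y_t\|+\|\bar d^{\,2}_t\|+L\|\boldsymbol x_t-\mathbf 1\otimes\bar x_t\|.$$

Thus $\|\boldsymbol x\|\le C_*(\|\boldsymbol y\|+\|\boldsymbol d\|)$, and so $\|\boldsymbol y\|^2\le C_*\|\boldsymbol d\|(\|\boldsymbol y\|+\|\boldsymbol d\|)$. It follows that

$$\|\boldsymbol x\|+\|\boldsymbol y\|\le\Gamma\|\boldsymbol d\|.\tag{20}$$

(ii) *Square summability.* For $s\in[0,1]$, replace the stepsizes by $1-s+s\eta_{i,t}$ and the objectives by $(1-s)\frac\mu2\|\cdot\|^2+sf_i$. The hypotheses are preserved, so (20) holds with the same $\Gamma$.

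If all signals vanish for $t<0$, then $\boldsymbol d$ determines $\boldsymbol x_t,\boldsymbol g_t,\boldsymbol y_t,\boldsymbol u_t$ recursively. Call $s$ *stable* if every square-summable $\boldsymbol d$ produces a square-summable solution.

At $s=0$ the system is linear and time-invariant. The mode $w=1$ has $\bar y_t=\bar g_t$ and contraction factor $1-\mu$. A mode $w<1$ has characteristic polynomial $(z-w)^2+\mu w^2(z-1)$. This is positive at $z=\pm1$ and has constant term in $[0,1)$, so its roots lie in the open unit disc. Hence $s=0$ is stable.

Suppose $s$ is stable and $|s'-s|\le1/(2\Gamma)$. A solution for $s'$ is a solution for $s$ with an extra disturbance of norm at most $|s'-s|(\|\boldsymbol x_t\|+\|\boldsymbol y_t\|)$ at time $t$. Truncate the total disturbance after time $T$, which leaves the solution unchanged up to $T$, and apply (20). For norms restricted to $[0,T]$, we get

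$$\|\boldsymbol x\|_T+\|\boldsymbol y\|_T\le\Gamma\|\boldsymbol d\|+\tfrac12(\|\boldsymbol x\|_T+\|\boldsymbol y\|_T).$$

So $s'$ is stable. After finitely many steps, $s=1$ is stable.

(iii) *Linear rate.* Consider a run of Algorithm 1, with $g_{i,t}=\nabla f_i(x_{i,t})$ and $u_{i,t}=\eta_{i,t}y_{i,t}$. Fix $k\ge0$. Since $\boldsymbol g_k-\boldsymbol y_k$ has zero average, it equals $\Delta\boldsymbol v$ for some $\boldsymbol v$ with $\|\boldsymbol v\|\le C_*\|\boldsymbol g_k-\boldsymbol y_k\|$.

Start (4)–(5) from rest. Apply a disturbance at time $k$ only, chosen so that the signals $(\boldsymbol x,\boldsymbol g,\boldsymbol y,\boldsymbol u)$ at that time equal $(0,\boldsymbol v,W\boldsymbol v,\boldsymbol u_k-\boldsymbol x_k)$. By (4), this solution coincides with the run from time $k+1$ on.

With $e_t=\|\boldsymbol x_t\|^2+\|\boldsymbol y_t\|^2$, part (ii) and (20) give $\sum_{t>k}e_t\le C_*e_k$ for all $k$. The tails $\sum_{t\ge k}e_t$ therefore contract by the factor $C_*/(1+C_*)$ at each step. ■

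Theorem 1 places no condition on the number of agents, the dimension or the spectral gap. Any adaptive rule, including (3), converges exactly once its output is projected onto the permitted band.

## V. DIVERGENT EXAMPLES

We now show that neither exponent can be improved. Both examples use one stiff agent and many flat ones. The flat agents then oscillate together, with damping of relative order $\kappa^{-1/4}$.

We keep the normalization $\eta=1$, $L\le1$. Take $n=1$ and $m=2\lfloor\sqrt\kappa/2\rfloor$, and redefine $\epsilon=m^{-1/2}$. For large $\kappa$, $\kappa^{-1/4}\le\epsilon\le2\kappa^{-1/4}$. Set

$$f_1(x)=\tfrac12Lx^2,\qquad f_i(x)=\tfrac12L\epsilon^4x^2\quad(i\ge2),\qquad h=L\epsilon^3 .$$

As noted in Section IV, we may start from any state with $\sum_iy_{i,0}=\sum_if_i'(x_{i,0})$. In each proof, we first fix a large absolute constant $C_1$ and then take $\kappa$ sufficiently large. Constants in $O(\cdot)$ do not depend on $C_1$.

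### A. A Common Time-Varying Stepsize

*Theorem 2:* There are absolute constants $C,\kappa_0$ such that the following holds for every $\kappa\ge\kappa_0$ and $\eta\in(0,1/L]$. Algorithm 1 has unbounded iterates on some scalar quadratic instance satisfying Assumptions 1 and 2, with a periodic stepsize that is common to all agents and has mismatch $(0,C\kappa^{-1/4})$ around $\eta$.

*Proof:* Take $W=(1-L\epsilon^2)I+L\epsilon^2\mathbf 1\mathbf 1^\top/m$ and

$$\eta_t=1-b\sin(2\vartheta t),\qquad b=C_1\epsilon,\qquad T=\lceil\pi/h\rceil,\qquad\vartheta=\pi/T=h+O(h^2).$$

We may assume $b\le\frac12$ and $b^2\le\epsilon$.

Let all agents $i\ge2$ share the state $(x_i,y_i)=(p,hq)$. Write $y_1=hr/\epsilon$ and $N=|p|+|q|+|r|$, and mark the next iterate by $+$. The invariant $\sum_iy_i=\sum_if_i'(x_i)$ reads

$$x_1=\epsilon^2r+\epsilon(1-\epsilon^2)(q-\epsilon p)=O(\epsilon N).$$

Step 2 of Algorithm 1 gives $x_1^+-x_1=\frac h\epsilon(p-\eta_tr+O(\epsilon N))$ and the first line below. Step 3 then gives the other two:

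$$\begin{aligned}p^+&=p-h\eta_tq+O(h\epsilon N),\\ r^+&=r+L(p-\eta_tr)+O(L\epsilon N),\\ q^+&=q+hr^++O(h\epsilon N).\end{aligned}\tag{21}$$

Put $Z=p+\mathrm iq$ and $e=r-p/\eta_t$. Note that $\eta_{t+1}-\eta_t=O(h)$ and $|1-L\eta_t|\le1-L/2$. While $|e|\le|Z|$, (21) gives

$$|Z^+-Z|=O(L\epsilon^3|Z|),\qquad|e^+|\le(1-L/2)|e|+C_0L\epsilon|Z|$$

for an absolute constant $C_0$. Hence the cone $|e|\le4C_0\epsilon|Z|$ is invariant for small $\epsilon$. We start in it, at $p=r=1$ and $q=0$.

In this cone $r^+=p/\eta_t+O(\epsilon|Z|)$, so

$$Z^+=Z+\mathrm ih\big(Z+b\sin(2\vartheta t)\bar Z\big)+O(h\epsilon|Z|).$$

For $\zeta_t=e^{-\mathrm i\vartheta t}Z_t$, this becomes

$$\zeta_{t+1}=\zeta_t+\tfrac12\vartheta b\,(1-e^{-4\mathrm i\vartheta t})\bar\zeta_t+O(\vartheta\epsilon|\zeta_t|).$$

Over $T$ steps, the relative change of $\zeta_t$ is $O(b)$, and the terms $e^{-4\mathrm i\vartheta t}$ sum to zero. Since $b^2\le\epsilon$,

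$$\zeta_{(k+1)T}=\zeta_{kT}+\tfrac\pi2b\,\bar\zeta_{kT}+O(\epsilon|\zeta_{kT}|).$$

Suppose $|\operatorname{Im}\zeta_{kT}|\le\operatorname{Re}\zeta_{kT}$, as holds for $k=0$. For large $C_1$, the error term is at most $\frac b2\operatorname{Re}\zeta_{kT}$. The inequality is then preserved, and the real part grows by a factor of at least $1+b$. Hence $|p_{kT}|=\operatorname{Re}\zeta_{kT}\ge(1+b)^k$. ■

For $\eta\le1/(4L)$, this schedule respects the first and third caps in (3). The second cap is inactive near the solution, and the example can be scaled to start there. Thus obeying the caps does not ensure stability, even with perfect agreement on the stepsize. We do not claim that (3) itself generates this schedule.

### B. Constant Heterogeneous Stepsizes

*Theorem 3:* There are absolute constants $C,\kappa_0$ such that the following holds for every $\kappa\ge\kappa_0$ and $\eta\in(0,1/L]$. Algorithm 1 has unbounded iterates on some scalar quadratic instance satisfying Assumptions 1 and 2, with constant stepsizes of mismatch $(C\kappa^{-1/6},0)$ around $\eta$.

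*Proof:* Let $v_i=1$ for $i\le m/2$ and $v_i=-1$ otherwise. Define the orthogonal projections $\Pi_0=\epsilon^2\mathbf 1\mathbf 1^\top$, $\Pi_1=\epsilon^2vv^\top$ and $\Pi_2=I-\Pi_0-\Pi_1$. Set

$$\gamma=\epsilon^{-1/3},\qquad\Lambda=\gamma\Pi_1+\epsilon^{-1}\Pi_2,\qquad W=(I+h\Lambda)^{-1}.$$

The distinct eigenvalues of $W$ are $1>w_1>w_2>0$, and

$$W=w_2I+(w_1-w_2)(\Pi_0+\Pi_1)+(1-w_1)\Pi_0.$$

Each term is entrywise nonnegative, so Assumption 1 holds. Take $\alpha_1=1$ and $\alpha_i=1-av_i$ for $i\ge2$, where $a=C_1\epsilon^{2/3}\le1/(4\gamma)$.

Let $e_1$ be the first coordinate vector. The matrix of curvatures is $H=h(\epsilon I+Ke_1e_1^\top)$, with $K=\epsilon^{-3}-\epsilon$. We seek a solution $(z^tX,z^tY)$ with $z=1/(1-h\nu)$. Put

$$R=(\nu I+\Lambda)^{-1},\qquad M=\nu(1-h\nu)RAR.$$

The recursion is equivalent to

$$Y=\nu RHX,\qquad X=-M(\epsilon I+Ke_1e_1^\top)X.$$

The first equation implies the required invariant $\mathbf 1^\top Y=\mathbf 1^\top HX$. The nonzero vector $X=(I+\epsilon M)^{-1}Me_1$ solves the second whenever

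$$\Psi(\nu):=\frac{K^{-1}+e_1^\top(I+\epsilon M)^{-1}Me_1}{\epsilon^2\nu(1-h\nu)}=0.$$

On the disc $|\nu-\mathrm i|\le\gamma^{-2}$, both $R$ and $M$ have norm $O(1)$, and $\Psi$ is analytic. In Euclidean norm,

$$\epsilon^{-1}Re_1=e_1+\epsilon\Big(\frac{\mathbf 1}\nu+\frac v{\nu+\gamma}\Big)+O(\epsilon).\tag{22}$$

In particular, $\|Me_1\|=O(\epsilon)$. Since $M^\top=M$, the numerator of $\Psi$ equals $e_1^\top Me_1+O(\epsilon^3)$. Substituting (22) gives

$$\Psi(\nu)=1+\frac1{\nu^2}+\frac1{(\nu+\gamma)^2}-\frac{2a}{\nu(\nu+\gamma)}+O(\epsilon).$$

Expand at $\nu=\mathrm i$, using $\gamma^{-3}=\epsilon$ and $a/\gamma=C_1\epsilon$. We obtain

$$\Psi(\nu)=-2\mathrm i(\nu-\nu_0)+O(\epsilon),\qquad\nu_0=\mathrm i\big(1-\tfrac12\gamma^{-2}\big)+C_1\epsilon.$$

The circle $|\nu-\nu_0|=C_1\epsilon/2$ lies in the disc. For large $C_1$, Rouché's theorem gives a zero $\nu$ of $\Psi$ inside this circle. It satisfies $2\operatorname{Re}\nu\ge C_1\epsilon>h|\nu|^2$, so $|z|>1$. The real or the imaginary part of $(z^tX,z^tY)$ is a run with unbounded $\boldsymbol x_t$. ■

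*Remark 1:* The gap between the two exponents depends on nonnegativity of the weights. If signed weights are allowed, choose $\Lambda$ with kernel spanned by $\mathbf 1$ and pseudoinverse

$$\epsilon(I-\Pi_0)\big(I+\tfrac\epsilon2(e_1v^\top+ve_1^\top)\big)(I-\Pi_0).$$

Then $W=(I+h\Lambda)^{-1}$ meets the other conditions of Assumption 1. Near $\nu=2\mathrm i/\sqrt5$, (22) holds with $\frac12$ in place of $\frac1{\nu+\gamma}$, so $\Psi=\frac54+\nu^{-2}-a/\nu+O(\epsilon)$. The main term has a simple zero with real part $2a/5$. Rouché's theorem therefore gives divergence already at $a=C_1\epsilon=O(\kappa^{-1/4})$.

## VI. CONCLUSION

We have determined, up to absolute constants, how much stepsize mismatch gradient tracking tolerates uniformly over networks: $\kappa^{-1/6}$ across agents and $\kappa^{-1/4}$ over time. Beyond either level, no upper bound on the stepsizes that depends only on $\mu$, $L$ and $m$ guarantees convergence. Stepsize automation for this recursion must therefore account for variation in time, even when all agents agree. The optimal constants and the sharp convergence rate inside the tolerance region remain open.
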